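# Sample complexity of policy search with arbitrary known dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation based policy search draws a sample of scenarios and selects, from a given class, a policy that does well on them. We determine the classes of randomized policies, on arbitrary state and action spaces, for which this succeeds with every simulator. The necessary and sufficient condition is finiteness of the *event dimension*, the fat-shattering dimension of the probabilities $\pi(B|s)$. Consequently, a class that is learnable at horizon one is learnable at every horizon. We also find the worst case rate. Let $d$ be the event dimension at a scale polynomially small in the horizon $H$, plus a logarithmic term. Then $O((Hd^2)^{1+\kappa}/\epsilon^2)$ scenarios suffice for every fixed $\kappa>0$, and there are classes for which every method needs $\Omega(Hd^2/\epsilon^2)$.

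## 1 Introduction

In a Markov decision process (MDP) with large state and action spaces, it is common to look for a good policy within a class $\Pi$ by using a simulator. An initial state, together with the random numbers that the simulator will consume, is called a *scenario*. One draws $n$ scenarios and selects the policy with the best average return on them. If $n$ is too small, this policy may merely have exploited the scenarios that happened to be drawn.

For classification and regression, the corresponding question has a complete answer. Finiteness of the VC dimension, or of the fat-shattering dimension, is necessary and sufficient for distribution-free uniform convergence [1]. For policy search, Kearns, Mansour and Ng [13] gave bounds of this type when there are finitely many actions. Ng and Jordan [14] showed that with infinitely many actions even the constant policies can overfit, and obtained bounds under Lipschitz assumptions; see also [9]. Bartlett and Tewari [3] obtained a bound linear in the horizon by limiting the number of arithmetic operations used by the policy and the simulator. They also proved that finite pseudodimension or fat-shattering dimension of the policy class does not suffice, since neither survives composition. This leaves open which property of a policy class does govern policy search.

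We answer this question for the case where nothing but measurability is assumed about the simulator. Regard a policy as the function $(s,B)\mapsto\pi(B|s)$ of a state and a set of actions, and call the fat-shattering dimension of these functions the event dimension. We show that its finiteness survives composition with arbitrary dynamics (Theorem 1) and is necessary for any method to succeed (Theorem 2). The sample complexity is nearly linear in the horizon and nearly quadratic in the dimension. Unlike in supervised learning, the square is unavoidable (Theorem 3).

The closest earlier results on composition are of two kinds. Fathollah Pour and Ashtiani [7] compose classes of random functions that have small covers in total variation. Work on autoregressive learning [6, 8, 12] iterates classes over a finite alphabet; in particular, [6] bounds multi-step by one-step sample complexity for binary stochastic generators. Neither approach gives our characterization, because a class of finite event dimension need not have a finite cover in total variation even at one state. Jia et al. [11] characterize a different resource, the number of simulator calls, for classes of deterministic policies.

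As in [3, 14], we count scenarios and disregard the cost of optimizing over them. Our characterization concerns the worst case over simulators. A class of infinite event dimension can still be learnable with special simulators, such as those of [3, 14].

Section 2 gives the definitions. Section 3 proves the upper bound. Section 4 proves the converse and studies two policy classes, the second of which shows that the rate is essentially optimal.

## 2 Preliminaries

The state space $S$ and action space $A$ are standard Borel spaces. A policy $\pi$ is a Markov kernel from $S$ to $A$, and we write $\pi(f|s)=\int f(a)\,\pi(da|s)$. We take $\Pi$ to be countable so that suprema and selections are measurable. Our packing bounds hold for any class.

Once the scenario is fixed, the simulator responds deterministically to actions. We describe this response by a tree.

**Definition 1.** *A **tree** $T$ of depth $h\ge0$ consists of measurable maps $s:A^t\to S$ for $0\le t<h$ and a measurable payoff $G:A^h\to[0,1]$. A policy $\pi$ plays in $T$ by drawing $a_{t+1}\sim\pi(\cdot|s(a_1,\dots,a_t))$. Its expected payoff is $v_\pi(T)$. The subtree reached by an action string $u$ is $T_u$.*

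A simulator of horizon $H$ consists of a distribution $D$ over scenarios $\omega$ and a jointly measurable family of trees $T_\omega$ of depth $H$. We call the map $\omega\mapsto T_\omega$ the *dynamics*. This covers both MDPs and partially observable MDPs, where $s$ is the observation. A discounted return is normalized to $[0,1]$ and truncated at $H=\lceil\log(1/\epsilon)/(1-\gamma)\rceil$, which changes values by at most $\epsilon$.

For independent $\omega_1,\dots,\omega_n\sim D$, put
$$V(\pi)=\mathbb E\,v_\pi(T_\omega),\qquad \hat V(\pi)=\frac1n\sum_{i=1}^n v_\pi(T_{\omega_i}),\qquad \mathrm{Reg}(\rho)=\sup_{\pi\in\Pi}V(\pi)-V(\rho).$$
The estimate $\hat V$ averages over the policy's own randomization. Freezing that randomization too, as in [3, 14], is the special case in which the policy's random numbers are part of the state and the policy is deterministic.

The *sample complexity* $n_\Pi(H,\epsilon)$ is the least $n$ with the following property. For all dynamics of horizon $H$, some method maps $\omega_1,\dots,\omega_n$ to a policy whose expected regret is at most $\epsilon$ for every $D$. The method may use the dynamics freely and may return a policy outside $\Pi$.

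A class $\mathcal F$ of real functions *$\alpha$-shatters* $x_1,\dots,x_N$ if there are $r_1,\dots,r_N$ such that for each $\sigma\in\{\pm1\}^N$, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-r_i)\ge\alpha$ for all $i$. The supremum of such $N$ is $\mathrm{fat}_{\mathcal F}(\alpha)$.

**Definition 2.** *The **event dimension** $\mathrm{ed}(\alpha)$ of $\Pi$ is the fat-shattering dimension at scale $\alpha$ of $\{(s,B)\mapsto\pi(B|s):\pi\in\Pi\}$, where $B$ ranges over the measurable subsets of $A$.*

Three cases illustrate the definition.

- *Two actions.* For deterministic policies and $\alpha\le1/2$, $\mathrm{ed}(\alpha)$ is the VC dimension.
- *Infinitely many deterministic actions.* If $2^N$ policies take distinct actions at one state, then $\mathrm{ed}(1/2)\ge N$. So the constant policies of [14] have infinite event dimension.
- *No cover in total variation.* Take one state and $A=[0,1]$. Let $\pi_j$ be uniform on the numbers whose $j$th binary digit is 1. These policies are pairwise $1/2$ apart in total variation. By Bessel's inequality, $\pi_j(B)$ differs from the length of $B$ by $\alpha$ or more for at most $1/(4\alpha^2)$ indices $j$. Half of any shattering family must differ in this way, so $\mathrm{ed}(\alpha)\le2\log_2(1/\alpha)$.

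A set is *$\alpha$-separated* if distinct members are more than $\alpha$ apart. We use the following consequence of a theorem of Rudelson and Vershynin [15, Thm. 4.4]. For each $\eta\in(0,1)$ there are $c,C>0$ such that a class $\mathcal F$ of $[-1,1]$-valued functions on $N$ points, $\alpha$-separated in the maximum norm with $0<\alpha<1$, satisfies
$$\log|\mathcal F|\le C\,\mathrm{fat}_{\mathcal F}(c\alpha)\log^{1+\eta}(2N/\alpha).\tag{1}$$

## 3 Regret Bound for Policy Classes of Finite Event Dimension

**Theorem 1.** *For every $\kappa\in(0,1)$ there is a constant $C$ with the following property. Fix a class $\Pi$, a simulator of horizon $H$, and $\epsilon\in(0,1)$. Suppose that either*

$$\text{(a)}\quad n\ge C\,\frac{(Hd^2)^{1+\kappa}}{\epsilon^2},\qquad\text{where } d=\mathrm{ed}\Big(\frac{\epsilon}{(2H)^C}\Big)+\log\frac{3H}{\epsilon},$$

*or*

$$\text{(b)}\quad n\ge C\,\frac{(Hd)^{2+\kappa}}{\epsilon^2},\qquad\text{where } d=\mathrm{ed}\Big(\frac{\epsilon}{CH}\Big)+\log\frac{3H}{\epsilon}.$$

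*Then $\mathbb E\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le\epsilon$. Hence a policy $\pi_n\in\Pi$ that maximizes $\hat V$ to within $\epsilon'$ has $\mathbb E\,\mathrm{Reg}(\pi_n)\le2\epsilon+\epsilon'$.*

We will see in Section 4 that the exponents in (a) are optimal up to $\kappa$, and that the scale in (b) is optimal up to the constant.

*Proof.* There are five steps. Step 1 finds one policy that nearly dominates all the others. Step 2 reduces the depth of the trees, at the price of considering exponentially many of them. Step 3 reduces the number of trees again. Step 4 alternates the two reductions to bound packing numbers, and Step 5 deduces uniform convergence.

Fix a finite nonempty $\Pi_0\subseteq\Pi$, an integer $\Lambda\ge1$ with $|\Pi_0|\le e^\Lambda$, and $\beta\in(0,1)$ with $\mathrm{ed}(\beta/4)<\infty$. These are specified in Step 4. On a list of trees, the distance between $\pi$ and $\pi'$ is $\max_T|v_\pi(T)-v_{\pi'}(T)|$. Let $\mathcal P_h(N,\alpha)$ be the largest size of a subset of $\Pi_0$ that is $\alpha$-separated on some list of at most $N$ trees of depth at most $h$. Shallower trees can be padded with steps that the payoff ignores, so we may take all depths to equal $h$.

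A payoff $G$ lies between $G'=k^{-1}\sum_{j=1}^k1_{(G\ge j/k)}$ and $G'+1/k$. With $k=\lceil2/\beta\rceil$, two policies more than $\beta$ apart on a tree of depth one are therefore more than $\beta/2$ apart on one of $k$ events. By (1), with new constants depending only on $\eta$,
$$\log\mathcal P_1(N,\beta)\le C\,\mathrm{ed}(c\beta)\log^{1+\eta}(2N/\beta).\tag{2}$$

**STEP 1.** The first lemma is a quantitative form of the classical argument that extracts nearly disjoint measures from a family that is not uniformly integrable [5, Chap. VII].

**Lemma 1.** *There are a policy $\mu$ and a number $M\ge1$, with $\log M=O(\mathrm{ed}(\beta/4)+\log(2/\beta))$, such that*
$$\pi(f|s)\le M\mu(f|s)+\beta$$
*for all $\pi\in\Pi_0$, $s\in S$ and measurable $f:A\to[0,1]$.*

*Proof.* Put $q=\mathrm{ed}(\beta/4)+1$, $k=\lceil4^{q+1}/\beta\rceil$ and $L=4k/\beta$. Fix $s$ and omit it from the notation. For as long as possible, choose policies $\pi_i\in\Pi_0$ and events $E_i$ with
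$$\pi_i(E_i)>\beta+L\sum_{j<i}\pi_j(E_i).$$
The first choice is always possible, with $E_1=A$.

Suppose that $k$ choices can be made. Then $\pi_j(E_i)<1/L$ for $j<i$. So the disjoint events $F_i=E_i\setminus\bigcup_{i<l\le k}E_l$ satisfy $\pi_i(F_i)\ge3\beta/4$.

By disjointness, $\sum_{i\ne l}\pi_i(F_l)\le k$. Restricted to a uniformly random set $I$ of $2^q$ indices, this sum has expectation at most $4^q/k\le\beta/4$. Fix an $I$ for which the restricted sum is at most $\beta/4$, and label its members by $\{0,1\}^q$. Let $B_j$ be the union of the $F_i$, $i\in I$, whose label has $j$th bit 1. For $i\in I$, we have $\pi_i(B_j)\ge3\beta/4$ if the $j$th bit of its label is 1, and $\pi_i(B_j)\le\beta/4$ otherwise. Thus $q$ pairs are $\beta/4$-shattered, a contradiction.

So the process stops before $k$ choices. Let $\mu$ be the average of the chosen policies and let $M=Lk$. The stopping condition gives the inequality for indicators, and integration over level sets gives it for $f$. For measurability in $s$, always choose the first admissible policy in a fixed order. Admissibility can be tested on a countable algebra generating the events. $\square$

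For a tree of depth at least $h$, let $P_\pi$ denote the law of the first $h$ actions under $\pi$. For measurable $f:A^h\to[0,1]$ and $\pi\in\Pi_0$,
$$P_\pi f\le M^hP_\mu f+h\beta.\tag{3}$$
Indeed, by induction the conditional expectation given $a_1$ is at most $\min\{1,M^{h-1}P_\mu(f|a_1)\}+(h-1)\beta$, and Lemma 1 applies to the minimum.

We also need a sampling fact. Given a probability measure $\nu$, bounded measurable functions $(f_\pi)_{\pi\in\Pi_0}$ and $p\in(0,1)$, there is a nonempty set $\Gamma$ of at most $4\Lambda/p$ points such that
$$\nu\Big\{|f_\pi-f_{\pi'}|>\max_\Gamma|f_\pi-f_{\pi'}|\Big\}\le p\qquad\text{for all }\pi,\pi'\in\Pi_0.\tag{4}$$
To see this, draw $\lceil3\Lambda/p\rceil$ points independently from $\nu$. A given pair satisfies (4) once some draw reaches the $(1-p)$-quantile of $|f_\pi-f_{\pi'}|$. This fails with probability at most $e^{-3\Lambda}$, and there are at most $e^{2\Lambda}$ pairs.

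From now on, let
$$m=\lceil8n\Lambda M^2/\beta^2\rceil.$$

**STEP 2.** We cut a deep tree into blocks and work backwards. Replacing the continuation values by those of one representative policy would double the error bound at every block. Using an upper envelope makes the errors add.

**Lemma 2.** *For integers $b,h\ge1$ and $\alpha\ge h\beta$,*
$$\mathcal P_{bh}(N,6b\alpha)\le\mathcal P_h(Nm^{bh},\alpha)^b.$$

*Proof.* Let $X\subseteq\Pi_0$ be $6b\alpha$-separated on a list $U_0$ of at most $N$ trees of depth $bh$. We construct lists $U_j$ of trees of depth $(b-j)h$. For $T\in U_j$, apply (4) on $A^h$ with
$$\nu=P_\mu,\qquad f_\pi(u)=v_\pi(T_u),\qquad p=\beta^2/(2M^{2h}).$$
This gives at most $m^h$ strings $u$, whose subtrees $T_u$ we place in $U_{j+1}$. Thus $|U_j|\le Nm^{jh}$.

Put $\delta_j=6(b-j)\alpha$. We construct sets $X=X_b\supseteq\dots\supseteq X_0$ such that $X_j$ has diameter at most $\delta_j$ on $U_j$ and
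$$|X_j|\ge|X_{j+1}|/\mathcal P_h(Nm^{bh},\alpha).$$
Since $X_0$ can have only one member, this proves the lemma. The diameter condition holds for $j=b$ because all policies have the same value on a tree of depth zero.

Given $X_{j+1}$, fix $T\in U_j$. Start with $g=f_\rho$ for some $\rho\in X_{j+1}$. While some $\rho\in X_{j+1}$ has $P_\mu(f_\rho-g)_+>\beta/M^h$, replace $g$ by $\max(g,f_\rho)$. Each replacement raises $P_\mu g$ by more than $\beta/M^h$, so the final $g$ is a maximum of at most $2M^h/\beta$ functions. For every $\pi\in X_{j+1}$,
$$P_\mu(f_\pi-g)_+\le\beta/M^h,\qquad P_\mu\{g-f_\pi>\delta_{j+1}\}\le(2M^h/\beta)\,p=\beta/M^h.$$
The second inequality uses (4) and the diameter of $X_{j+1}$ on $U_{j+1}$. By (3), both quantities are at most $(h+1)\beta\le2\alpha$ when $P_\pi$ replaces $P_\mu$. Since $v_\pi(T)=P_\pi f_\pi$,
$$P_\pi g-\delta_{j+1}-2\alpha\le v_\pi(T)\le P_\pi g+2\alpha.\tag{5}$$

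Now $P_\pi g=v_\pi(T')$, where $T'$ consists of the first $h$ levels of $T$ with payoff $g$. Take a maximal $\alpha$-separated subset of $X_{j+1}$ on the list $(T')_{T\in U_j}$. The $\alpha$-balls around its members cover $X_{j+1}$. Let $X_j$ be the part of $X_{j+1}$ in the most populated ball. It has the required size, and by (5) its diameter on $U_j$ is at most $2\alpha+\delta_{j+1}+4\alpha=\delta_j$. $\square$

**STEP 3.** The next lemma concerns only pseudometrics. If any few of them jointly distinguish few points, then on a large subset each of them distinguishes only polynomially many. The device of carving out balls weighted by a power of their mass comes from metric Ramsey theory [2].

**Lemma 3.** *Let $\Delta_1,\dots,\Delta_N$ be pseudometrics on a nonempty set $X$ with $|X|\le e^\Lambda$, and let $K\ge1$ be an integer. Write $\Delta_J=\max_{i\in J}\Delta_i$, with $\Delta_\emptyset=0$. Suppose that, whenever $|J|\le2\Lambda$, sets that are $\alpha$-separated in $\Delta_J$ have at most $Q$ members. Then there is $Y\subseteq X$ with*
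$$\log|Y|\ge\log|X|-3\Lambda^{1/K}\log(2Q)$$
*such that, for every $i$, subsets of $Y$ that are $2K\alpha$-separated in $\Delta_i$ have at most $4N^4$ members.*

*Proof.* Let $J$ contain each index independently with probability $1/N$. For nonempty $Z\subseteq X$, let $\Psi(Z)\ge1$ be the expected size of a largest subset of $Z$ that is $\alpha$-separated in $\Delta_J$. Since $\Pr(|J|>2\Lambda)\le1/(2\Lambda+1)!\le e^{-\Lambda}$, we have $\Psi(X)\le Q+1\le2Q$.

Put $\theta=\frac12\Lambda^{-1/K}$, and choose a nonempty $Z\subseteq X$ maximizing $|Z|^\theta/\Psi(Z)$. Comparison with $X$ gives
$$|Z|\ge|X|\,(2Q)^{-1/\theta}.\tag{6}$$
Let $\nu$ be uniform on $Z$.

Fix $i$. Suppose that $Z_1,Z_2,\dots$ are nonempty subsets of $Z$ at mutual $\Delta_i$-distance more than $\alpha$. When $i\in J$, a union of separated subsets of the $Z_l$ is separated. Conditioning on $i\in J$ amounts to adding $i$ to $J$, which cannot decrease distances. Hence $\Psi(Z)\ge N^{-1}\sum_l\Psi(Z_l)$. The choice of $Z$ gives $\Psi(Z_l)\ge\nu(Z_l)^\theta\Psi(Z)$, so
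$$\sum_l\nu(Z_l)^\theta\le N.\tag{7}$$

Let $B(x,t)$ denote a closed $\Delta_i$-ball. Call $x\in Z$ *light for $i$* if $\nu(B(x,K\alpha))\le1/(4N^4)$. Start with $W$ equal to the set of light points, and repeat the following until $W$ is empty.

Pick $x\in W$, and put $p_j=\nu(W\cap B(x,j\alpha))$ for $0\le j\le K$. Then
$$\Lambda\ge\log(1/p_0)\ge\dots\ge\log(1/p_K)\ge1,$$
so some $j<K$ has $\log(1/p_j)\le\Lambda^{1/K}\log(1/p_{j+1})$. For this $j$,
$$p_j^\theta\ge p_{j+1}^{1/2}\ge2N^2p_{j+1}.$$
Record the piece $W\cap B(x,j\alpha)$ and remove $B(x,(j+1)\alpha)$ from $W$.

The recorded pieces are at mutual distance more than $\alpha$, and the removed masses $p_{j+1}$ add up to the mass of the light points. By (7), this mass is at most $1/(2N)$.

Let $Y$ consist of the points of $Z$ that are light for no $i$. Then $|Y|\ge|Z|/2$, which with (6) gives the size bound. Points of $Y$ that are $2K\alpha$-separated in $\Delta_i$ have disjoint $K\alpha$-balls, each of mass more than $1/(4N^4)$. $\square$

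**Lemma 4.** *For integers $h,K\ge1$ and $\alpha\ge\beta$,*
$$\log\mathcal P_h(N,11Kh\alpha)\le3\Lambda^{1/K}\log\big(2\mathcal P_h(m^2,\alpha)\big)+\log\mathcal P_1\big(4(Nm^h)^5,\alpha\big).$$

*Proof.* Let $X\subseteq\Pi_0$ be $11Kh\alpha$-separated on a list $U_0$ of at most $N$ trees of depth $h$. For $t<h$ and $T\in U_t$ with initial state $s_T$, apply (4) on $A$ with
$$\nu=\mu(\cdot|s_T),\qquad f_\pi(a)=v_\pi(T_a),\qquad p=\beta/M.$$
Place the resulting subtrees, at most $m$ of them, in $U_{t+1}$. Let $\Delta_T$ be the distance between policies on these subtrees. By (4) and Lemma 1,
$$\rho\big(|f_\pi-f_{\pi'}|\ \big|\ s_T\big)\le\Delta_T(\pi,\pi')+2\beta\qquad\text{for all }\pi,\pi',\rho\in\Pi_0.\tag{8}$$

The combined list $U$ of $U_0,\dots,U_{h-1}$ has at most $Nm^h$ members. Any $2\Lambda$ of the pseudometrics $\Delta_T$ involve at most $m^2$ trees. So Lemma 3 applies with $Q=\mathcal P_h(m^2,\alpha)$ and gives a set $Y\subseteq X$.

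For each $T\in U$, choose a maximal subset $R_T\subseteq Y$ that is $2K\alpha$-separated in $\Delta_T$. For each $\rho\in R_T$, form the tree of depth one with state $s_T$ and payoff $a\mapsto v_\rho(T_a)$. There are at most $4|U|^5$ such trees. It suffices to show that $Y$ is $\alpha$-separated on them.

Suppose that $\pi,\pi'\in Y$ are within $\alpha$ on all of them. For $T\in U$, choose $\rho\in R_T$ with $\Delta_T(\pi,\rho)\le2K\alpha$. Omitting the state $s_T$, we have
$$v_\pi(T)-v_{\pi'}(T)=\pi(f_\pi-f_\rho)+\big[\pi(f_\rho)-\pi'(f_\rho)\big]+\pi'(f_\rho-f_\pi)+\pi'(f_\pi-f_{\pi'}).$$
By (8), the absolute value of the right side is at most
$$2(2K\alpha+2\beta)+\alpha+\Delta_T(\pi,\pi')+2\beta\le\Delta_T(\pi,\pi')+11K\alpha.$$
So the distance on $U_t$ exceeds the distance on $U_{t+1}$ by at most $11K\alpha$. It is zero on $U_h$, and hence at most $11Kh\alpha$ on $U_0$. This forces $\pi=\pi'$. $\square$

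**STEP 4.** Fix any $n$ trees of depth $H$, and let $\Pi_0$ be a maximal $\epsilon/4$-separated subset of $\Pi$ on them. It has at most $(5/\epsilon)^n$ members. Put $\Lambda=\lceil\log(2|\Pi_0|)\rceil$ and $\ell=\log m$. Below, $\lesssim$ hides factors depending only on $\kappa$.

For (a), choose an integer $r\ge2$ with $(r+2)/(r-1)\le1+\kappa$, and set
$$b=\lceil H^{1/r}\rceil,\quad K=r^2,\quad\eta=\frac1r,\quad\alpha_r=\frac\epsilon4,\quad\alpha_{j-1}=\frac{\alpha_j}{66Kb^j},\quad\beta=\alpha_0.$$
For $C$ large enough, both $\beta/4$ and the scale $c\beta$ in (2) are at least $\epsilon/(2H)^C$. The event dimensions in (2) and Lemma 1 are then at most $d$. Also $\log(1/\beta)\lesssim d$, so $\ell\lesssim d+\log n$.

Let $E_j=\log(2\mathcal P_{b^j}(m^2,\alpha_j))$. By (2), $E_0\lesssim d\ell^{1+\eta}$. For $1\le j\le r$, put $h=b^{j-1}$, so that $\alpha_j=6b\cdot11Kh\alpha_{j-1}$. Lemma 2, followed by Lemma 4 and (2), gives
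$$E_j\le\log2+b\log\mathcal P_h\big(m^{2+b^j},11Kh\alpha_{j-1}\big)\lesssim b\Lambda^{1/K}E_{j-1}+bd\,(b^j\ell)^{1+\eta}.$$
By induction on $j\le r$,
$$E_j\lesssim\Lambda^{j/K}\,bd\,(b^j\ell)^{1+\eta}.$$
Since $m^2\ge n$ and $b^r\ge H$, we have $\Lambda\lesssim E_r$. Using $b\le2H^{1/r}$, we obtain $\Lambda^{1-1/r}\lesssim H^{1+2/r}d\,\ell^{1+1/r}$, and so
$$\Lambda\lesssim\big(Hd(d+\log n)\big)^{1+\kappa}.\tag{9}$$

For (b), take $\beta=\epsilon/(24H)$ and $\eta=\kappa$. Again $\ell\lesssim d+\log n$. Lemma 2 with $h=1$, $b=H$ and $\alpha=\beta$, followed by (2), gives
$$\Lambda\lesssim Hd\,\big(H(d+\log n)\big)^{1+\kappa}.\tag{10}$$

**STEP 5.** Let $\Lambda^*$ be the bound in (9) or (10), including its constant. It does not depend on the trees. On the sampled trees, every policy is within $\epsilon/4$ of a member of $\Pi_0$. Symmetrization and the maximal inequality for finitely many Rademacher averages give
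$$\mathbb E\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le\epsilon/2+2\sqrt{2\Lambda^*/n}.$$
At the threshold for $n$ in the theorem, $\log n\le\log C+O(d)$. So $\Lambda^*/n\le\epsilon^2/32$ there if $C$ is large enough, and the ratio decreases for larger $n$. This proves the first claim. The second follows from $\mathrm{Reg}(\pi_n)\le2\sup_\pi|\hat V(\pi)-V(\pi)|+\epsilon'$. $\square$

In (a), one factor of $d$ comes from (2) and the other from $\log M$, which plays the role of the logarithm of the number of actions. For finite $A$ we may take $\mu$ uniform and $M=|A|$. The bound is then nearly linear in $d$, as in [13].

## 4 A Converse and Two Policy Classes

The converse uses Assouad's method.

**Theorem 2.** *Suppose that $\{v_\pi:\pi\in\Pi\}$ $\alpha$-shatters $N$ trees of depth $H$, and let $\epsilon\le\alpha/2$. Then*
$$n_\Pi(H,\epsilon)\ge\frac{\alpha^4N}{8\epsilon^2}.$$
*In particular, $n_\Pi(1,\epsilon)\ge\alpha^4\,\mathrm{ed}(\alpha)/(8\epsilon^2)$.*

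*Proof.* Call the trees $T_1,\dots,T_N$. A scenario is a pair $(i,y)$ with $y=\pm1$. Its tree is $T_i$, with the payoff $G$ replaced by $1-G$ when $y=-1$.

Put $\lambda=2\epsilon/\alpha$. For $\sigma\in\{\pm1\}^N$, let $D_\sigma$ draw $i$ uniformly and then draw $y$ with mean $\lambda\sigma_i$. Every policy $\rho$ has
$$V(\rho)=\frac12+\frac\lambda N\sum_i\sigma_i\Big(v_\rho(T_i)-\frac12\Big).$$
Draw $\sigma$ uniformly. By shattering, $\mathbb E\sup_{\pi\in\Pi}V(\pi)\ge1/2+\lambda\alpha$.

Let $\bar\sigma_i$ be the conditional mean of $\sigma_i$ given the sample. Each occurrence of index $i$ carries at most $\lambda^2$ nats of information about $\sigma_i$, and the other scenarios carry none. Pinsker's inequality gives $\mathbb E\bar\sigma_i^2\le2n\lambda^2/N$. So the output of any method has expected value at most
$$\frac12+\frac\lambda{2N}\sum_i\mathbb E|\bar\sigma_i|\le\frac12+\lambda^2\sqrt{\frac n{2N}}.$$
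Expected regret at most $\epsilon$ for every $\sigma$ therefore requires $\lambda^2\sqrt{n/(2N)}\ge\epsilon$, which is the claim. For the last statement, regard $(s,B)$ as a tree of depth one with payoff $1_B$. $\square$

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *The following are equivalent.*

1. *$\mathrm{ed}(\alpha)<\infty$ for all $\alpha>0$.*
2. *For every $H$, $\mathbb E\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\to0$ uniformly over simulators of horizon $H$.*
3. *$n_\Pi(H,\epsilon)<\infty$ for all $H$ and $\epsilon>0$.*
4. *$n_\Pi(1,\epsilon)<\infty$ for all $\epsilon>0$.*

*Moreover, for an absolute constant $C$, $n_\Pi(H,\epsilon)$ is bounded by a fixed polynomial in $H$, $1/\epsilon$ and $n_\Pi(1,\epsilon/(CH))$.*

The last statement follows from Theorem 1(b) and the case $\epsilon=\alpha/2$ of Theorem 2, which reads $\mathrm{ed}(\alpha)\le2n_\Pi(1,\alpha/2)/\alpha^2$.

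The scale $\epsilon/H$ cannot be enlarged by more than a constant. Take $S=\mathbb N$, $A=\{0,1\}$ and $\epsilon\le1/8$. For each finite set of states, include the policy that plays 1 with probability $8\epsilon/H$ on that set and plays 0 elsewhere. Then $\mathrm{ed}(5\epsilon/H)=0$. For each state, consider the tree that stays there and pays 1 if action 1 is ever played. Any finite number of these trees is $2\epsilon$-shattered, so $n_\Pi(H,\epsilon)=\infty$.

### Example 1

Let $\mathcal F$ be a countable class of measurable functions $S\to[-1,1]$, and let $0<\sigma\le1$. The policy $\pi_f$ draws its action from $\mathcal N(f(s),\sigma^2)$. The idea that Gaussian noise controls composition is due to [7]. Here it yields an exact criterion. For $0<\alpha<1$ and $v=1+\mathrm{fat}_{\mathcal F}(c\sigma\alpha)$,
$$\mathrm{ed}(\alpha/5)\ge\mathrm{fat}_{\mathcal F}(\sigma\alpha),\qquad \mathrm{ed}(\alpha)=O\Big(v\log^2\frac{2v}{\sigma\alpha}\Big).$$

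For the first inequality, take states shattered by $\mathcal F$ with thresholds $r_i$, and use the events $[r_i,\infty)$. For the second, note that $|\pi_f(B|s)-\pi_{f'}(B|s)|\le|f(s)-f'(s)|/\sigma$. So $N$ shattered pairs give $2^N$ functions that are $\sigma\alpha$-separated on at most $N$ states, and (1) applies.

Thus Gaussian policies are learnable with every simulator exactly when their means have finite fat-shattering dimension at all scales. No continuity or bound on computation is needed. Both counterexamples in [3] move from $s$ to $f(s)$, with $f$ in a class of finite fat-shattering dimension. Under our measurability conventions, their obstruction disappears when any amount of Gaussian noise is added to the action and averaged out in $\hat V$.

### Example 2

The second class shows that the factor $Hd^2$ is necessary.

**Theorem 3.** *There is a constant $k_0$ such that, for all integers $k\ge k_0$ and $2\le H\le2^k$, some finite class $\Pi$ on finite state and action spaces satisfies*
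$$\mathrm{ed}(2^{-k})\le8k,\qquad n_\Pi(H,\epsilon)\ge\frac{Hk^2}{384\,\epsilon^2}\quad\text{for all }\epsilon\le\frac14.$$

Once $k$ exceeds a suitable multiple of $\log(H/\epsilon)$, the quantity $d$ in Theorem 1(a) is $O(k)$. The upper and lower bounds then differ by a factor of $O((Hk^2)^\kappa)$.

The construction hides $k^2$ bits at each of $\lfloor H/2\rfloor$ levels. A policy answers a question about one level only when shown a hash value of its own parameters. It also encrypts the answer with the bits of the lower levels. The product $k\cdot k$ is analogous to the product of mutual information and VC dimension in one-way communication complexity [4, 10].

*Proof.* Put $Q=2^k$, $J=\lfloor H/2\rfloor$, and $W_j=\mathbb F_2^{jk^2}$ for $0\le j\le J$. We need maps $\varphi_{j,w,u}:W_j\to[Q]$, indexed by $1\le j\le J$, $w\in W_j$ and $u\in[Q^4]$, with two properties.

(i) For every $j$, $w$ and $B\subseteq[Q^4]\times[Q]$, fewer than $Q^4$ points $x\in W_j$ satisfy
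$$\Big|Q^{-4}\,\#\{u:(u,\varphi_{j,w,u}(x))\in B\}-|B|/Q^5\Big|\ge1/Q.$$

(ii) For every $j$, every $x'\in W_{j-1}$ and any $2k$ distinct triples $(w,u,y)$, fewer than $Q^4$ extensions $x\in W_j$ of $x'$ satisfy $\varphi_{j,w,u}(x)=y$ for all the triples.

Choose all values of all the maps independently and uniformly. A given $x$ satisfies the inequality in (i) with probability at most $2e^{-2Q^2}$, by Hoeffding's inequality. It satisfies the equations in (ii) with probability at most $Q^{-2k}$. These events are independent across $x$, and $|W_j|\le2^{Qk^2}$. So (i) and (ii) fail with probabilities at most
$$Q\,2^{Qk^2}2^{Q^5}\big(2^{Qk^2+1}e^{-2Q^2}\big)^{Q^4}\qquad\text{and}\qquad Q\,2^{Qk^2}\big(2^{Qk^2}Q^5\big)^{2k}\big(2^{k^2}Q^{-2k}\big)^{Q^4}.$$
Both tend to zero as $k\to\infty$, so suitable maps exist for $k\ge k_0$.

There is one policy $\pi_\theta$ for each $\theta\in W_J$. Write $\theta_j\in W_j$ for the first $jk^2$ coordinates of $\theta$. Level $j$ has two kinds of states.

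- At state $(j,w)$, with $w\in W_j$, the policy draws $u\in[Q^4]$ uniformly and plays $(u,\varphi_{j,w,u}(\theta_j))$.
- At state $(j,w,u,y)$, it draws $w'\in W_{j-1}$ uniformly and plays $(w',z)$. If $\varphi_{j,w,u}(\theta_j)=y$, then $z=\langle w,\theta_j\rangle+\langle w',\theta_{j-1}\rangle\in\mathbb F_2$. Otherwise $z$ is an independent fair bit.

We first bound the sample complexity. For $w\in W_J$, define a tree that starts at $(J,w)$. From any state $(j,w)$, the action $(u,y)$ leads to $(j,w,u,y)$. From there, the action $(w',z)$ leads to $(j-1,w')$, or ends the episode if $j=1$. The payoff is the sum modulo 2 of the $J$ bits $z$. An action of the wrong form leaves the state unchanged and makes the payoff zero.

Under $\pi_\theta$, every hash value matches and the sum telescopes to $\langle w,\theta\rangle$. The trees of the $Jk^2$ unit vectors are therefore $1/2$-shattered. Since $J\ge H/3$, Theorem 2 gives the stated bound.

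It remains to bound the event dimension. Suppose that $N\ge1$ pairs $(s,B)$ are $1/Q$-shattered. Say that $\theta$ *deviates* on $(s,B)$ if $\pi_\theta(B|s)$ differs by at least $1/Q$ from the probability of $B$ under a uniform action of the form appropriate to $s$. For each pair, one side of its shattering threshold forces deviation. So for any $t$ of the pairs, at least $2^{N-t}$ of the shattering policies deviate on all $t$.

Let $j$ be the highest level occurring among the pairs. The behavior of $\pi_\theta$ on all the pairs is determined by $\theta_j$, so the shattering policies have distinct values of $\theta_j$. If some pair has a state $(j,w)$, then (i) gives $2^{N-1}\le Q^4$.

Otherwise all pairs of level $j$ have states of the form $(j,w,u,y)$. Deviation on such a pair requires $\varphi_{j,w,u}(\theta_j)=y$, and its magnitude is then
$$\Big|\mathbb E_{w',z}\big[1_B(w',z)(-1)^{z+\langle w',\theta_{j-1}\rangle}\big]\Big|,$$
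with $(w',z)$ uniform. By Parseval's identity, this is at least $1/Q$ for at most $Q^2$ values of $\theta_{j-1}$. Two cases remain.

- At least $2k$ distinct states of level $j$ occur. Choose one pair at each of $2k$ such states. By (ii), at most $Q^2\cdot Q^4$ values of $\theta_j$ deviate on all of them. Hence $2^{N-2k}\le Q^6$.
- Fewer than $2k$ occur. Given $\theta_{j-1}$, the policy is determined at lower levels and has at most three possible action distributions at each state of level $j$. Counting the policies that deviate on one fixed pair of level $j$ gives $2^{N-1}\le Q^2\,3^{2k}$.

In every case $N\le8k$. $\square$

The trees in this proof come from an ordinary MDP if we record the initial vector $w$ and the running parity in the state. The policies ignore these coordinates, so the event dimension is unchanged.

## References

[1] Alon, N., Ben-David, S., Cesa-Bianchi, N. & Haussler, D. (1997) Scale-sensitive Dimensions, Uniform Convergence, and Learnability. *Journal of the ACM* **44**(4):615–631.

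[2] Bartal, Y., Linial, N., Mendel, M. & Naor, A. (2005) On Metric Ramsey-type Phenomena. *Annals of Mathematics* **162**(2):643–709.

[3] Bartlett, P.L. & Tewari, A. (2007) Sample Complexity of Policy Search with Known Dynamics. In *Advances in Neural Information Processing Systems 19*.

[4] Bottesch, R., Gavinsky, D. & Klauck, H. (2015) Correlation in Hard Distributions in Communication Complexity. In *Proceedings of APPROX/RANDOM*.

[5] Diestel, J. (1984) *Sequences and Series in Banach Spaces.* Springer-Verlag.

[6] Doron-Arad, I., Mehalel, I. & Mossel, E. (2026) Stochastic Autoregressive Learning. arXiv:2608.07224.

[7] Fathollah Pour, A. & Ashtiani, H. (2022) Benefits of Additive Noise in Composing Classes with Bounded Capacity. arXiv:2206.07199.

[8] Hanneke, S., Mehalel, I. & Moran, S. (2026) Sample Complexity of Autoregressive Reasoning: Chain-of-Thought vs. End-to-End. arXiv:2604.12013.

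[9] Jain, R. & Varaiya, P. (2006) Simulation-based Uniform Value Function Estimates of Markov Decision Processes. *SIAM Journal on Control and Optimization* **45**(5).

[10] Jain, R. & Zhang, S. (2009) New Bounds on Classical and Quantum One-way Communication Complexity. *Theoretical Computer Science* **410**(26).

[11] Jia, Z., Li, G., Rakhlin, A., Sekhari, A. & Srebro, N. (2023) When is Agnostic Reinforcement Learning Statistically Tractable? arXiv:2310.06113.

[12] Joshi, N., Vardi, G., Block, A., Goel, S., Li, Z., Misiakiewicz, T. & Srebro, N. (2025) A Theory of Learning with Autoregressive Chain of Thought. In *Proceedings of the Conference on Learning Theory*.

[13] Kearns, M., Mansour, Y. & Ng, A.Y. (2000) Approximate Planning in Large POMDPs via Reusable Trajectories. In *Advances in Neural Information Processing Systems 12*.

[14] Ng, A.Y. & Jordan, M.I. (2000) PEGASUS: A Policy Search Method for Large MDPs and POMDPs. In *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*.

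[15] Rudelson, M. & Vershynin, R. (2006) Combinatorics of Random Processes and Sections of Convex Bodies. *Annals of Mathematics* **164**(2):603–648.
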